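# Necessary and sufficient criteria for uniformly irrelevant sets of potential confounders

Claude

*Autonomous unpublished manuscript*

**Summary.** Geng, Guo and Fung proved that standardizing for a single categorical covariate leaves the crude risk unchanged under every categorization if and only if the covariate is independent of the exposure or of the disease in the unexposed population. For several covariates, each categorized separately, they gave only sufficient conditions. Assuming positivity, we obtain a necessary and sufficient condition. The covariates are divided into their finest independent blocks in the unexposed population, and the condition is that no main effect or interaction of these blocks occurs in both the risk and the odds of exposure. It is always sufficient. It is necessary if each covariate is either non-atomic or independent of the rest in the unexposed population, with arbitrary measurable categories allowed, and it is necessary for all covariates if independent non-differential misclassification is also allowed. For categorical covariates with at least five levels each, we prove necessity for almost every covariate distribution in the unexposed population, where the condition reduces to Miettinen and Cook's. Exceptional distributions exist for any numbers of levels. No ignorability assumption is made.

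*Keywords:* Categorization; Confounding; Hoeffding decomposition; Misclassification; Occasional confounder; Standardization

## 1. Introduction

Whether adjustment for a covariate changes an estimated effect depends on how the covariate is categorized. A rule for discarding potential confounders should therefore be valid for all categorizations. According to the criterion of Miettinen and Cook (1981), a confounder must

- (a) predict the disease among the unexposed and
- (b) be distributed differently among the exposed and the unexposed.

Geng, Guo and Fung (2002) called a covariate *uniformly irrelevant* if no categorization of it changes the crude risk on standardization. Their theorem 1 says that a covariate with finitely many levels is uniformly irrelevant exactly when (a) or (b) fails.

Most studies have several potential confounders, and each is categorized on its own. Geng, Guo and Fung (2002) defined uniform irrelevance for such sets as well, but their theorem 2 and corollary 2 give only sufficient conditions for it. Their theorem 1 cannot be applied to the composite covariate, because most partitions of the joint table do not arise from separate categorizations. In fact its conclusion is false for sets.

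Other work on several covariates answers different questions. Robins (1997) gave conditional independences under which covariates can be removed from a sufficient set. Pearl and Paz (2010) characterized the pairs of sets whose adjustments agree for all distributions compatible with a causal diagram. In both cases the categorization is fixed. Geng *et al.* (2001) and Wang *et al.* (2009) studied uniform non-confounding, which is the absence of counterfactual bias within pooled subpopulations. Ogburn and VanderWeele (2013) and Ou and Nabi (2026) considered the direction and the size of the error caused by coarsening, and VanderWeele and Shpitser (2013) compared definitions of a confounder. To our knowledge, uniformly irrelevant sets have not previously been characterized.

In this paper we give a criterion in terms of main effects and interactions. It is exact for independent covariates of any type, for non-atomic covariates with any dependence and for almost every table of covariates with at least five levels each. The theorem of Geng, Guo and Fung (2002) is the case of one covariate.

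Section 2 contains the definitions and an example. Section 3 presents the criterion. Section 4 treats dependent categorical covariates, and Section 5 states what remains open. The two theorems are proved in the appendices.

## 2. Uniformly irrelevant set

Let $E\in\{e,\bar e\}$ be the exposure and $D_{\bar e}\in\{0,1\}$ the response in the absence of exposure. Let $R=\{C_1,\dots,C_m\}$ be a set of covariates, where $C_i$ takes values in a measurable space $\Delta_i$, and put $C=(C_1,\dots,C_m)$. Denote the distributions of $C$ in the unexposed and exposed populations by $\mu$ and $\pi$. We assume positivity: $\pi$ is absolutely continuous with respect to $\mu$.

Write $\theta_0=P(D_{\bar e}=1|E=\bar e)$ for the crude risk, and define

$$f(c)=P(D_{\bar e}=1|E=\bar e,C=c)-\theta_0,\qquad g(c)=\frac{d\pi}{d\mu}(c)-1 .$$

Thus $1+g$ is proportional to the odds of exposure. Let $F$ and $G$ be the signed measures with densities $f$ and $g$ with respect to $\mu$. Both have total mass 0. We have $F=0$ if and only if $D_{\bar e}\perp\!\!\!\perp R\,|\,E=\bar e$, and $G=0$ if and only if $R\perp\!\!\!\perp E$.

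### 2.1. Definitions

A *categorization* $p=(p_1,\dots,p_m)$ consists of a finite measurable partition $p_i$ of each $\Delta_i$. A partition with one class is allowed and amounts to omitting the covariate. The cells of $p$ are the rectangles $A=A_1\times\dots\times A_m$ with $A_i\in p_i$. The risk standardized to the exposed population is

$$\theta_p=\sum_A P(D_{\bar e}=1|E=\bar e,C\in A)\,\pi(A).$$

Here and below, cells of probability 0 are omitted. Each term equals $\{\theta_0+F(A)/\mu(A)\}\{\mu(A)+G(A)\}$, so

$$\theta_p-\theta_0=\alpha_p(F,G):=\sum_A\frac{F(A)\,G(A)}{\mu(A)}.\tag{1}$$

*Definition 1.* $R$ is *uniformly irrelevant* if $\theta_p=\theta_0$ for every categorization $p$.

For finite covariates this is definition 6 of Geng, Guo and Fung (2002). To obtain the version conditional on further covariates $S=s$, apply everything below within that subpopulation.

Put $\theta=P(D_{\bar e}=1|E=e)$. In the terminology of those authors, $R$ *contains an occasional confounder* if $|\theta-\theta_p|<|\theta-\theta_0|$ for some $p$.

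*Proposition 1.* The distribution of the observed data excludes an occasional confounder from $R$ if and only if $R$ is uniformly irrelevant.

*Proof.* Sufficiency is immediate. Conversely, $D_{\bar e}$ is unobserved among the exposed, so every $\theta\in[0,1]$ is compatible with the data. If $\theta_p\ne\theta_0$, take $\theta=\theta_p$. $\square$

We also consider covariates that are recorded with error. A *noisy categorization* replaces each $C_i$ by a variable $W_i$ with finitely many values. Given $(C,E,D_{\bar e})$, the $W_i$ are independent and the distribution of $W_i$ depends only on $C_i$. Every categorization is a noisy categorization. We speak of a (noisy) *dichotomization* when each covariate has at most two categories.

*Definition 2.* $R$ is *uniformly irrelevant under misclassification* if standardization for $W=(W_1,\dots,W_m)$ gives $\theta_0$ for every noisy categorization.

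### 2.2. An example

**Table 1.** A uniformly irrelevant set of two independent covariates

| $(C_1,C_2)$ | (1,1) | (1,2) | (2,1) | (2,2) |
|---|---|---|---|---|
| Unexposed, diseased | 10 | 30 | 30 | 50 |
| Unexposed, total | 100 | 100 | 100 | 100 |
| Exposed, total | 150 | 50 | 50 | 150 |

In Table 1 both covariates predict the disease, and their joint distribution differs between the two populations. Neither of the conditions in theorem 2 of Geng, Guo and Fung (2002) holds for any decomposition of $R$. Nevertheless, standardization for $C_1$, for $C_2$ or for both returns the crude risk 0.3. The reason is that the risk has only main effects, whereas the odds of exposure have only an interaction.

## 3. Main effects and interactions

### 3.1. Definitions

Call a group of covariates *indecomposable* if it cannot be split into two non-empty groups that are independent under $\mu$. By repeated splitting, $R$ is a disjoint union of mutually independent indecomposable groups $R_1,\dots,R_r$, which we call *blocks*. They are unique, since the common refinement of two divisions into independent groups is again such a division. We write $\mu=\mu_1\otimes\dots\otimes\mu_r$.

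Let $M_h$ be the operator that integrates out block $h$ with respect to $\mu_h$. For $T\subseteq\{1,\dots,r\}$ put

$$f_T=\prod_{h\in T}(I-M_h)\prod_{h\notin T}M_h\,f,$$

and define $g_T$ in the same way. Then $f=\sum_Tf_T$ is the decomposition of Hoeffding (1948), and $f_\emptyset=g_\emptyset=0$. The component $f_T$ is a main effect if $|T|=1$ and an interaction if $|T|>1$.

*Definition 3.* The risk and the odds of exposure have *no common component* if

$$f_T=0\ \text{ or }\ g_T=0\quad(\mu\text{-almost everywhere})\qquad\text{for every }T\subseteq\{1,\dots,r\}.\tag{2}$$

Which of the two components vanishes may depend on $T$.

### 3.2. Criterion

A covariate is *non-atomic* if its distribution in the unexposed population has no atoms. A real covariate with a continuous distribution function is an example.

*Theorem 1.*

- (a) For arbitrary covariates, $R$ is uniformly irrelevant under misclassification if and only if condition (2) holds. In particular, condition (2) implies that $R$ is uniformly irrelevant.
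- (b) Suppose that, in the unexposed population, each covariate is either non-atomic or independent of the set of all the others. Then $R$ is uniformly irrelevant if and only if condition (2) holds.

If condition (2) fails, the crude risk is changed by some noisy dichotomization and, under the assumption of part (b), by some dichotomization.

*Proof.* See Appendix A.

For $m=1$ the assumption of part (b) is automatic, and we recover theorem 1 of Geng, Guo and Fung (2002). More generally, when there is one block, condition (2) says that $f=0$ or $g=0$.

*Corollary 1.* An indecomposable set $R$ of non-atomic covariates is uniformly irrelevant if and only if

- (a) $R\perp\!\!\!\perp E$ or
- (b) $D_{\bar e}\perp\!\!\!\perp R\,|\,E=\bar e$.

Thus any dependence that connects the covariates, however weak, makes Miettinen and Cook's criterion exact for non-atomic covariates. For two independent covariates, condition (2) reads as follows.

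*Corollary 2.* Let $C_1$ and $C_2$ be covariates of any type that are independent in the unexposed population. Then $\{C_1,C_2\}$ is uniformly irrelevant if and only if both

- (a) for each $i$, $C_i\perp\!\!\!\perp E$ or $D_{\bar e}\perp\!\!\!\perp C_i\,|\,E=\bar e$, and
- (b) the risk among the unexposed or the odds of exposure has the additive form $u(C_1)+v(C_2)$.

## 4. Dependent categorical covariates

Suppose now that $C_i$ has $K_i\geq2$ levels and that every cell has positive probability under $\mu$.

### 4.1. An example

The assumption in theorem 1(b) cannot be dropped. Write $C'=(C_1,\dots,C_{m-1})$.

*Proposition 2.* Let $m\ge2$, and suppose that $C'\perp\!\!\!\perp C_m\,|\,(C_m\neq1,E=\bar e)$. Then there are a risk function and an exposed distribution such that $f\neq0$ and $g\neq0$ but $R$ is uniformly irrelevant.

*Proof.* Let the risk take one value when $C_m=2$ and a different value otherwise. Let $v$ be a non-zero signed measure of total mass 0 on the values of $C'$. Let $G$ equal $v$ on $\{C_m=1\}$, $-v$ on $\{C_m=2\}$ and 0 elsewhere. For small $v$, $\pi=\mu+G$ is a probability distribution.

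Fix a categorization and a class $B$ of $C_m$, and consider the cells $A'\times B$. If $B$ contains both or neither of the levels 1 and 2, then $G(A'\times B)=0$. Otherwise $F(A'\times B)/\mu(A'\times B)$ does not depend on $A'$. Indeed, $f$ is constant on these cells if $2\notin B$, and the assumed independence applies if $1\notin B$. The cells then contribute a multiple of $\sum_{A'}v(A')=0$ to the sum (1). $\square$

**Table 2.** A uniformly irrelevant set that violates condition (2)

| $(C_1,C_2)$ | (1,1) | (2,1) | (1,2) | (2,2) | (1,3) | (2,3) |
|---|---|---|---|---|---|---|
| Unexposed, diseased | 15 | 5 | 40 | 40 | 10 | 10 |
| Unexposed, total | 150 | 50 | 100 | 100 | 100 | 100 |
| Exposed, total | 110 | 90 | 140 | 60 | 100 | 100 |

Table 2 gives an instance in which every categorization yields the risk 0.2.

Indecomposable distributions satisfying the hypothesis of proposition 2 exist for all $K_1,\dots,K_m$. To obtain one, add mass to a single cell with $C_m=1$ of a positive product distribution and renormalize. If $K_m=2$, the hypothesis holds for every $\mu$.

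### 4.2. Criterion

With five or more levels for each covariate, such examples are confined to a null set of distributions $\mu$.

*Theorem 2.* Let $K_1,\dots,K_m\ge5$. There is a non-zero homogeneous polynomial $\Phi$ in the cell probabilities, depending only on $K_1,\dots,K_m$, with the following property. If $\mu$ is positive and $\Phi(\mu)\neq0$, then, for every exposed distribution and every risk function, $R$ is uniformly irrelevant if and only if

- (a) $R\perp\!\!\!\perp E$ or
- (b) $D_{\bar e}\perp\!\!\!\perp R\,|\,E=\bar e$.

If both (a) and (b) fail, the crude risk is changed by a categorization with at most three classes for each covariate.

*Proof.* See Appendix B.

The zeros of $\Phi$ have Lebesgue measure 0 in the simplex. They concern $\mu$ alone. Hence the theorem involves no faithfulness assumption on the exposure or the disease, and it holds even if these are chosen to produce cancellation in the sum (1). By proposition 2, for $m\geq2$ the exceptional set is never empty, and the conclusion fails for every positive $\mu$ if one covariate is binary.

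## 5. Concluding remarks

By proposition 1, uniform irrelevance is exactly what allows a set to be cleared of occasional confounders on the basis of observed data. Under the assumptions of theorem 1(b) or theorem 2, condition (2) is therefore the weakest condition that can serve this purpose. It improves on Miettinen and Cook's criterion only when the covariates split into independent blocks.

We have not determined whether theorem 2 remains true when covariates with three or four levels are allowed, and we have not described all its exceptional distributions. Our categories are arbitrary measurable sets. If they are restricted to intervals, condition (2) remains sufficient, but we make no claim of necessity.

## Appendix A: Proof of theorem 1

For a signed measure $\nu$ and functions $x=(x_1,\dots,x_m)$, write $\nu(x)=\int\prod_ix_i(c_i)\,d\nu$. A noisy dichotomization is specified by $x_i(c_i)=P(W_i=1|C_i=c_i)$. For $s\in\{0,1\}^m$, let $x^s$ have $i$th entry $x_i$ if $s_i=1$ and $1-x_i$ if $s_i=0$.

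Let $\mathbb E$ denote expectation in the unexposed population. The calculation that gave equation (1) shows that a noisy categorization changes the crude risk by

$$\alpha(F,G)=\mathbb E\{\mathbb E(f|W)\,\mathbb E(g|W)\}.$$

For a noisy dichotomization this is

$$\alpha(F,G)=\sum_{s}\frac{F(x^s)\,G(x^s)}{\mu(x^s)}.\tag{3}$$

Let $F_T$ and $G_T$ be the measures with densities $f_T$ and $g_T$.

*Lemma 1.* For every noisy categorization, $\alpha(F,G)=\sum_T\alpha(F_T,G_T)$. If $\alpha(F,G)=0$ for all dichotomizations, then $\alpha(F_T,G_T)=0$ for every $T$ and all dichotomizations. The same holds for noisy dichotomizations.

*Proof.* The blocks, each taken together with its recorded values, are independent. Hence $\mathbb E(f_T|W)$ depends only on the recorded values of the blocks in $T$, and it has mean 0 when those of any one block in $T$ are integrated out. The same is true for $g_T$. The cross-terms with $T\ne T'$ therefore vanish, which proves the first statement.

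Also, $\alpha(F_T,G_T)$ depends only on how the blocks in $T$ are recorded, and it vanishes if one of them is omitted. Omitting all blocks outside $T$ gives $\sum_{T'\subseteq T}\alpha(F_{T'},G_{T'})=0$. The remaining statements follow by induction on $|T|$. $\square$

The idea of the next lemma is familiar from products of intersecting codes; for these codes see Cohen and Lempel (1985).

*Lemma 2.* Let $F$ and $G$ be non-zero finite signed measures on $\Delta_1\times\Delta'$, where $\Delta'$ may be a single point. There is a measurable $A\subseteq\Delta_1$ such that $F(A\times\cdot)$ and $G(A\times\cdot)$ are both non-zero.

*Proof.* Choose $B$ and $B'$ such that $u=F(\cdot\times B)$ and $v=G(\cdot\times B')$ are non-zero. Choose a finite partition of $\Delta_1$ with classes $A'$ and $A''$ for which $u(A')\neq0$ and $v(A'')\ne0$. If $v(A')\ne0$, take $A=A'$. If $u(A'')\neq0$, take $A=A''$. Otherwise the two classes are distinct, and we take $A=A'\cup A''$. $\square$

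For finite covariates, $\mu(x)$ is a polynomial that is linear and homogeneous in each vector $x_i$.

*Lemma 3.* If finite covariates are indecomposable, then $\mu(x)$ is irreducible over $\mathbb C$.

*Proof.* Each factor of $\mu(x)$ is homogeneous of degree 0 or 1 in each $x_i$. A non-trivial factorization would express the table $\mu$ as a product of two tables on complementary non-empty groups of covariates. These groups would be independent. $\square$

Call a signed measure *centred* if integrating out any one block gives the zero measure. The measures $F_T$ and $G_T$, regarded as measures on the blocks in $T$, are centred.

We use two standard facts (Shafarevich, 2013). A polynomial that vanishes on the complex zero set of an irreducible polynomial is divisible by it. A product of irreducible complex affine varieties is irreducible.

*Lemma 4.* Let $F$ and $G$ be non-zero centred finite signed measures, absolutely continuous with respect to $\mu$. Then $\alpha(F,G)\neq0$ for some noisy dichotomization.

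*Proof.* Finitely many rectangles suffice to show that $F\ne0$, that $G\neq0$ and that each split of each block is dependent. Partition each $\Delta_i$ by the sides of these rectangles, and restrict $x_i$ to be constant on the classes. We may thus assume that all covariates are finite.

Suppose that the sum (3) vanishes whenever all coordinates of $x$ lie in $(0,1)$. We have $\mu(x^s)=\prod_h\mu_h(x^{s_h})$, where $s_h$ is the part of $s$ in block $h$. Multiplication by $\prod_h\prod_{s_h}\mu_h(x^{s_h})$ gives a polynomial identity, which then holds for all complex $x$.

Let $Z_h$ be the complex zero set of $\mu_h(x)$ in the variables of block $h$, and put $Z=Z_1\times\dots\times Z_r$. By lemma 3, $Z$ is irreducible. Write $\mathbf 1$ for a vector of 1s. Every term of the identity with $s\neq\mathbf 1$ retains a factor $\mu_h(x)$ for some $h$. Therefore

$$F(x)\,G(x)\prod_h\prod_{s_h\neq\mathbf 1}\mu_h(x^{s_h})=0\qquad\text{on }Z.$$

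No factor $\mu_h(x^{s_h})$ with $s_h\ne\mathbf 1$ vanishes identically on $Z_h$. To see this, choose a covariate $i$ of the block with $s_i=0$, put $x_i=0$ and put all other coordinates equal to $\frac12$. Then $\mu_h(x)=0$ and $\mu_h(x^{s_h})>0$. By irreducibility, one of $F(x)$ and $G(x)$ vanishes on $Z$, say $F(x)$.

Fix the variables of blocks $2,\dots,r$ in $Z_2\times\dots\times Z_r$. As a multilinear form in the variables of block 1, $F(x)$ vanishes on $Z_1$, so it is a constant multiple of $\mu_1(x)$. Setting these variables equal to 1 shows that the constant is 0, since $F$ is centred. Thus $F(x)$ vanishes without any restriction on block 1. Repeating the argument for blocks $2,\dots,r$ gives $F=0$, a contradiction. $\square$

*Lemma 5.* Let all covariates be non-atomic, and let $F$ and $G$ be finite signed measures that are absolutely continuous with respect to $\mu$. Every value of the sum (3) is attained by a dichotomization.

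*Proof.* We use Lyapunov's theorem in the form given by Dvoretzky *et al.* (1951): if $\nu_1,\dots,\nu_n$ are finite non-atomic signed measures and $y$ is a measurable function with values in $[0,1]$, there is a set $A$ with $\nu_k(A)=\int y\,d\nu_k$ for all $k$.

Fix $i$. For $\nu\in\{\mu,F,G\}$ and each $s$, consider the measure on $\Delta_i$ obtained by replacing the $i$th argument of $\nu(x^s)$ by the indicator of a set. These finitely many measures are absolutely continuous with respect to the distribution of $C_i$, so they are non-atomic. Hence $x_i$ can be replaced by an indicator without changing any $\nu(x^s)$. Do this for $i=1,\dots,m$ in turn. $\square$

### A.1. Proof of theorem 1

Condition (2) is sufficient in both parts by lemma 1.

Suppose that $f_T\neq0$ and $g_T\ne0$ for some $T$, and consider only the blocks in $T$. By lemma 1 it is enough to find a noisy dichotomization for part (a), and a dichotomization for part (b), with $\alpha(F_T,G_T)\neq0$. For part (a), apply lemma 4.

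For part (b), let $C_1,\dots,C_k$ be the covariates that form blocks by themselves. The remaining covariates are non-atomic by assumption. Applying lemma 2 $k$ times, we obtain sets $A_1,\dots,A_k$ such that

$$F'=F_T(A_1\times\dots\times A_k\times\cdot),\qquad G'=G_T(A_1\times\dots\times A_k\times\cdot)$$

are both non-zero. Since $F_T$ and $G_T$ are centred, replacing an $A_i$ by its complement changes the signs of both $F'$ and $G'$. In particular, $q_i=P(C_i\in A_i|E=\bar e)$ lies strictly between 0 and 1. If $C_i$ is dichotomized by $A_i$ for $i\le k$, then

$$\alpha(F_T,G_T)=\alpha(F',G')\prod_{i=1}^k\left(\frac1{q_i}+\frac1{1-q_i}\right).$$

If no covariates remain, $\alpha(F',G')$ is the non-zero number $F'G'$. Otherwise $F'$ and $G'$ are centred and absolutely continuous with respect to the distribution of the remaining blocks. Lemmas 4 and 5 then give a dichotomization of these blocks with $\alpha(F',G')\neq0$. $\square$

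## Appendix B: Proof of theorem 2

The plan is to regard equation (1) as a linear condition on the product $F(A)G(A)$. We solve this linear problem for distributions close to a suitable product distribution, and then use the fact that the solution must factorize.

First consider one covariate with $K\ge5$ levels, and identify subsets of levels with 0–1 vectors $x$. Let $\mathcal U$ be the space of real functions on the non-empty subsets. We use three subspaces:

- (a) $\mathcal L$, the restrictions of linear forms, i.e. the additive functions;
- (b) $\mathcal A$, the sums of an element of $\mathcal L$ and a constant;
- (c) $\mathcal Q$, the restrictions of homogeneous quadratic forms.

A quadratic form is determined by its values on singletons and pairs. Since $x_k^2=x_k$ on subsets, the product of an element of $\mathcal L$ and an element of $\mathcal A$ lies in $\mathcal Q$. A superscript 0 denotes the subspace of functions that vanish at the full set.

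*Lemma 6.* Let $u$, $v$, $v'$ and $w=\sum_kw_kx_k$ be linear forms, with all $w_k\neq0$, and let $\lambda$ be a constant. If $(\lambda+u)w=vv'$ on all non-empty subsets, then $\lambda=0$.

*Proof.* We have $\lambda\sum_kw_kx_k^2=vv'-uw$ as quadratic forms. The right-hand side has rank at most 4, and $K\geq5$. $\square$

*Lemma 7.* There are non-proportional linear forms $a$ and $b$ with positive coefficients such that, for $L\in\mathcal U$, the conditions $aL\in\mathcal Q$ and $bL\in\mathcal Q$ imply that $L\in\mathcal A$.

*Proof.* Take $a=\sum_kx_k$ and $b=\sum_kt_kx_k$, with distinct positive $t_k$ to be chosen. Let $X$ and $Y$ be the quadratic forms that represent $aL$ and $bL$. The cubic form $\Psi=bX-aY$ vanishes at all 0–1 vectors. Evaluation at subsets of sizes 1, 2 and 3 shows that

$$\Psi=\sum_{j<k}\gamma_{jk}(t_k-t_j)\,x_jx_k(x_j-x_k)$$

for some numbers $\gamma_{jk}=\gamma_{kj}$.

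The form $\Psi$ also vanishes wherever $a=b=0$. One such point is supported on $\{j,k,l\}$, with $(x_j,x_k,x_l)=(t_l-t_k,\ t_j-t_l,\ t_k-t_j)$. Substituting it and dividing by $x_jx_kx_l$, we obtain

$$(2t_l-t_j-t_k)\gamma_{jk}+(2t_k-t_j-t_l)\gamma_{jl}+(2t_j-t_k-t_l)\gamma_{kl}=0.\tag{4}$$

Constant $\gamma$ solves these equations. We show that it is the only solution for five levels with $t$-values $0,1,2,3,5$. Label the levels by these values, and subtract a constant so that $\gamma_{01}=0$. Equation (4) gives the following, in order.

- (i) The triples 012 and 123 give $\gamma_{12}=\gamma_{23}=0$.
- (ii) The triples 013 and 023 give $\gamma_{03}=-4\gamma_{13}=-4\gamma_{02}$.
- (iii) The triple 135 gives $\gamma_{35}=\gamma_{13}$. Denote the common value of $\gamma_{02}$, $\gamma_{13}$ and $\gamma_{35}$ by $z$.
- (iv) The triples 235, 125 and 015 give $\gamma_{25}=-4z$, $\gamma_{15}=10z$ and $\gamma_{05}=-20z$.
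- (v) The triple 025 gives $0=8\gamma_{02}-\gamma_{05}-7\gamma_{25}=56z$.

Hence all 10 unknowns vanish. The system (4) on five levels therefore has rank 9 outside the zero set of a non-zero polynomial in their $t$-values. Choose distinct positive $t_1,\dots,t_K$ such that it has rank 9 for every five levels. Any two pairs of levels lie in a common set of five, so all the $\gamma_{jk}$ equal one constant $\gamma$.

It follows that $\Psi=\gamma\,(b\sum_kx_k^2-a\sum_kt_kx_k^2)$, i.e.

$$b\Big(X-\gamma\sum_kx_k^2\Big)=a\Big(Y-\gamma\sum_kt_kx_k^2\Big).$$

Since $a$ does not divide $b$, we have $X=\gamma\sum_kx_k^2+au$ for a linear form $u$. On non-empty subsets this gives $L=\gamma+u$. $\square$

Now consider $m$ covariates, and attach a subscript $i$ to the spaces for $C_i$. Functions on non-empty rectangles form the space $\bigotimes_i\mathcal U_i$. Let $\delta_i:\mathcal U_i\to\mathcal U_i/\mathcal L_i$ be the quotient map, and put $\delta=\bigotimes_i\delta_i$. For a positive table $\mu$, not necessarily normalized, define

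$$N(\mu)=\Big\{X\in\bigotimes_i\mathcal Q_i^0:\ \delta(X/\mu)=0\Big\},\qquad \Lambda=\Big\{L\in\bigotimes_i\mathcal A_i^0:\ \delta L=0\Big\}.$$

Products and quotients are taken rectangle by rectangle.

*Lemma 8.* We have $N(\mu)=\mu\Lambda$ for all positive $\mu$ outside the zero set of a non-zero homogeneous polynomial.

*Proof.* Since $\mu\in\bigotimes_i\mathcal L_i$, we always have $\mu\Lambda\subseteq N(\mu)$. The matrix of $X\mapsto\delta(X/\mu)$ has entries that are rational and homogeneous of degree $-1$ in $\mu$. It is therefore enough to find one positive $\mu$ with $\dim N(\mu)\le\dim\Lambda$. A non-vanishing minor of maximal order, with its denominators cleared, is then the required polynomial.

Take $a_i$ and $b_i$ from lemma 7. Define

$$V_i=\delta_i(\mathcal Q_i/a_i),\qquad \tau_i:\mathcal Q_i^0\to\mathcal U_i/\mathcal L_i,\quad \tau_iX=\delta_i(Xb_i/a_i^2).$$

We need two properties of $\tau_i$.

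First, $\tau_i^{-1}(V_i)\subseteq a_i\mathcal A_i^0$. Indeed, let $\tau_iX\in V_i$ and put $L=X/a_i$. Then $b_iL=Y+a_i\ell$ for some $Y\in\mathcal Q_i$ and $\ell\in\mathcal L_i$. Both $a_iL$ and $b_iL$ lie in $\mathcal Q_i$, so lemma 7 applies.

Secondly, $\tau_i$ is injective. If $\tau_iX=0$, then $L=\lambda+u$ by the first property, and $b_i(\lambda+u)=a_i\ell$ for some $\ell\in\mathcal L_i$. Lemma 6 gives $\lambda=0$. Then $b_iu=a_i\ell$ as quadratic forms, so $u$ is a multiple of $a_i$. Since $L$ vanishes at the full set, $u=0$.

Put $a=\bigotimes_ia_i$, $b=\bigotimes_ib_i$ and $\mu_\varepsilon=a+\varepsilon b$ for $\varepsilon>0$. Suppose that $X_\varepsilon\in N(\mu_\varepsilon)$ converges to $X$ along a sequence $\varepsilon\to0$. Expanding $1/\mu_\varepsilon$, we obtain

$$0=\delta(X_\varepsilon/a)-\varepsilon\,\delta(X_\varepsilon b/a^2)+O(\varepsilon^2).$$

Hence $\delta(X/a)=0$. Moreover, $\varepsilon^{-1}\delta(X_\varepsilon/a)$ lies in the closed subspace $\bigotimes_iV_i$, so

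$$\Big(\bigotimes_i\tau_i\Big)X=\delta(Xb/a^2)\in\bigotimes_iV_i .$$

Because each $\tau_i$ is injective, this implies that $X\in\bigotimes_i\tau_i^{-1}(V_i)\subseteq a\bigotimes_i\mathcal A_i^0$. Thus $X\in a\Lambda$.

If $\dim N(\mu_\varepsilon)>\dim\Lambda$ for arbitrarily small $\varepsilon$, choose $\dim\Lambda+1$ orthonormal vectors in each of these spaces and pass to a convergent subsequence. The limits are orthonormal and lie in $a\Lambda$, which is impossible. $\square$

### B.1. Proof of theorem 2

Sufficiency follows from equation (1).

For a set $J$ of covariates, write $\mu^J$, $F^J$ and $G^J$ for the marginal tables. Choose $\Phi$ so that $\Phi(\mu)\ne0$ implies, for every non-empty $J$, that $\mu^J$ satisfies the conclusion of lemma 8 and is indecomposable. Each split into two groups is made dependent by the non-vanishing of a $2\times2$ minor. Marginalization is linear and onto, so $\Phi$ can be taken to be a finite product of non-zero homogeneous polynomials.

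Assume that $\alpha_p(F,G)=0$ whenever each $p_i$ has at most three classes. We prove by induction on $|J|$ that $F^J=0$ or $G^J=0$. This is true for $J=\emptyset$, since the total masses are 0. For the inductive step, omit the covariates outside $J$ and drop the superscript.

Put $X(A)=F(A)G(A)$, so that $X\in\bigotimes_i\mathcal Q_i$. By the inductive hypothesis, $X$ vanishes whenever one side of $A$ is the full set. Hence $X\in\bigotimes_i\mathcal Q_i^0$.

The linear functionals on $\mathcal U_i$ that annihilate $\mathcal L_i$ are spanned by

$$\psi\mapsto\psi(B)+\psi(B')-\psi(B\cup B'),$$

where $B$ and $B'$ are disjoint and non-empty. Each of these is the difference between the sums of $\psi$ over two partitions with at most three classes. A tensor product of such functionals, applied to $X/\mu$, is therefore a linear combination of the numbers $\alpha_p(F,G)$, all of which vanish. Thus $\delta(X/\mu)=0$, and lemma 8 gives

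$$FG=\mu L\quad\text{on all non-empty rectangles},\qquad L\in\bigotimes_i\mathcal A_i .$$

Fix all sides of the rectangle except the $i$th. Then $\mu$ becomes a linear form with positive coefficients, and lemma 6 shows that $L$ is additive in the $i$th side. This holds for every $i$, so $L\in\bigotimes_i\mathcal L_i$.

Both $F(x)G(x)$ and $\mu(x)L(x)$ are now homogeneous and quadratic in each $x_i$, and they agree at all 0–1 vectors. They are therefore equal as polynomials. By lemma 3, $\mu(x)$ divides $F(x)$ or $G(x)$. Comparing degrees, $F$ or $G$ is a constant multiple of $\mu$, and the constant is 0 because the total mass is 0. This completes the induction. Taking $J=R$ proves the theorem. $\square$
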